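# Learning Optimal Tree Models under Beam Search with Limited Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree models retrieve a few of $M$ targets by running beam search on a tree of height $H=O(\log M)$. Zhuo et al. (2020) proved that a fixed point of their training loss is Bayes optimal under beam search, provided that the scorer class has unlimited capacity and every node has positive training weight. We show that the capacity assumption cannot be dropped for their loss: a fixed point can have regret $1/2$ although the class contains the optimal scorer. We then give a loss that needs neither assumption. For an arbitrary class, its regret is bounded in terms of a fixed-point gap, the error in approximating the optimal scorer, and a pruning term that decreases with the training beam size. The bound depends on $M$ only through $H$. If the optimal scorer is linear with norm at most $R$, one pass of stochastic gradient descent over $T$ instances attains Precision@$m$ regret $O(H\sqrt{sR/m}\,T^{-1/4})$, where $s^2$ bounds the second moment of the number of relevant targets. The total training time is polylogarithmic in $M$, and a testing beam of size $m$ suffices. For $s\le m$, this rate is minimax optimal up to the factor $H$.

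## 1. Introduction

A large recommendation system has to select a short list from millions of targets without scoring all of them. Tree models do so by placing the targets at the leaves of a tree and letting a learned scorer guide a beam search from the root.

Zhuo et al. (2020) showed that this search loses nothing if each node is scored by the largest relevance probability below it. We call that scorer $p^*$. To learn it, they proposed the optimal tree model (OTM) loss, whose pseudo targets are computed from the current model. Their main guarantee, Proposition 3 of their paper, says that a fixed point of this procedure is Bayes optimal under beam search.

The guarantee rests on three conditions:

1. The scorer class must have enough capacity to fit the pseudo targets exactly, including those generated by wrong models.
2. Every node must have positive weight, which excludes their beam-based algorithm.
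3. An exact fixed point must be reached. No convergence result or error bound is given.

We remove all three conditions by changing the loss. Kept nodes are trained toward the score of their best kept child, and pruned nodes are raised whenever a relevant target lies below them. We prove a regret bound for this loss that holds for every class and every scorer in it. Without pruning, the bound gives exact Bayes optimality as soon as the class contains the single function $p^*$. With pruning, it leads to an algorithm for linear scorers whose sample size and running time are polynomial in $\log M$, under arbitrary dependence among the labels.

The price is a wider beam in training, of size $O(H^2s^2/(m\varepsilon^2))$ for regret $\varepsilon$. Testing is unchanged.

## 2. Related Work

**Tree Models:** The max-heap view of node scores is due to Zhu et al. (2018). Probabilistic label trees have regret bounds under exact search (Wydmuch et al., 2018). Prabhu et al. (2020) analyze beam search with pseudo targets that are maxima of *observed* relevances, whose means differ from $p^*$ when labels are random. Filter trees (Beygelzimer et al., 2009) pass the winning child's label upward, as OTM does. They bound top-1 regret by the regrets of induced binary problems, which depend on the classifiers learned below them.

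**Bayes Optimality and Calibration:** The closest work is Zhuo et al. (2020). Liu et al. (2024) obtain Bayes optimality for a softmax loss with rectified labels, defined through the unknown relevance probabilities. They and Zhang et al. (2024) also prove generalization bounds. To our knowledge, no earlier result gives vanishing regret in time polylogarithmic in $M$ when the class is only assumed to represent $p^*$.

**Beam Search in Training:** Raising the score of a pruned correct prefix goes back to Collins and Roark (2004) and Daumé and Marcu (2005). Negrinho et al. (2018) give no-regret guarantees using an oracle for completion costs. Chen et al. (2027) train the bottleneck prefix of the target path. Sen et al. (2021) let pruned nodes represent all targets outside the beam. Our loss borrows from these ideas.

**Value Function Learning:** Training toward the best child's score is Q-learning (Watkins and Dayan, 1992), and Veness et al. (2009) apply such updates throughout a search tree. Analyzing the update through its inner product with the error follows Tsitsiklis and Van Roy (1997) and Bhandari et al. (2018). In reinforcement learning with deterministic transitions, a linear optimal value function does not permit polynomial-time learning unless NP = RP (Kane et al., 2022). Recent efficient algorithms assume Bellman completeness (Mhammedi et al., 2026) or linear values for all policies (Ke et al., 2026). Retrieval differs in that an instance reveals relevant targets which the search missed.

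## 3. Preliminaries

### 3.1 Problem Definition

An instance is a pair $(x,y)\in\mathcal X\times\{0,1\}^M$, with relevant set $\mathcal I_x=\{j:y_j=1\}$. Training instances are i.i.d., and $\eta_j(x)=\Pr(y_j=1\mid x)$.

Let $s>0$ satisfy $\mathbb E|\mathcal I_x|^2\le s^2$. For an integer $\kappa\ge0$, let $s_\kappa(x)$ be the sum of all but the $\kappa$ largest $\eta_j(x)$, and put $s_\kappa=(\mathbb E\,s_\kappa(x)^2)^{1/2}$. Jensen's inequality gives $s_\kappa\le s_0\le s$.

### 3.2 Tree Models

The targets are the leaves of a tree. All leaves have depth $H$, and each node has at most $b$ children. Write $\mathcal N_h$ for level $h$ and $\mathcal N=\bigcup_{h=1}^H\mathcal N_h$. A node $n$ has children $\mathcal C(n)$ and descendant leaves $\mathcal L(n)$. The set $\mathrm{Path}(j)\subset\mathcal N$ consists of $j$ and its non-root ancestors.

A scorer is a bounded measurable map $g:\mathcal X\to\mathbb R^{\mathcal N}$. We often omit $x$, and we break ties by a fixed order. The optimal scorer is
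$$p_n^*(x)=\max_{j\in\mathcal L(n)}\eta_j(x).$$

#### 3.2.1 Testing of Tree Models

Fix $1\le m\le k\le M$ and let $\mathcal B_0$ contain only the root. The candidates $\tilde{\mathcal B}_h$ are the children of $\mathcal B_{h-1}$. The beam $\mathcal B_h$ consists of the $k$ highest-scored candidates, or all of them if there are fewer. The output $\hat J$ consists of the $m$ highest-scored leaves of $\mathcal B_H$. Its regret is
$$\mathrm{reg}_{p@m}(g)=\frac1m\,\mathbb E\Big[\max_{|J|=m}\sum_{j\in J}\eta_j(x)-\sum_{j\in\hat J}\eta_j(x)\Big].\tag{1}$$

A scorer is *top-$m$ Bayes optimal under beam search* if Eq. (1) is zero. It is *Bayes optimal under beam search* if this holds for all $m\le k\le M$. These are the notions of Zhuo et al. (2020), read up to null sets of $x$.

#### 3.2.2 Training of Tree Models

For a probability-valued scorer $f$, OTM sets $\hat z_n(f)=y_j$, where $j$ is the leaf reached from $n$ by always taking the highest-scored child. With $\ell_{\rm BCE}$ the binary cross entropy, its loss for a new scorer $f'$ is
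$$\sum_{n\in\mathcal N}w_n\,\ell_{\rm BCE}(\hat z_n(f),f'_n).\tag{2}$$
The scorer $f$ is a fixed point if $f'=f$ minimizes the expectation of Eq. (2) over the class. The guarantee of Zhuo et al. requires all $w_n>0$, whereas their algorithm uses the indicator of $\bigcup_h\tilde{\mathcal B}_h$.

## 4. Main Contributions

We first show how Eq. (2) fails under limited capacity. We then introduce a new loss and bound its regret. Finally, we give an algorithm with a nearly optimal rate. All proofs are in the supplementary material.

### 4.1 Understanding the Role of Capacity

A wrong choice deep in the tree changes the OTM pseudo target of every ancestor whose greedy path passes through it. When parameters are shared, these ancestors can outweigh the nodes that would correct the mistake. Giving deep levels much larger weights prevents this, but then tiny approximation errors at the leaves dominate the upper levels.

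**Proposition 1 (Failure under Limited Capacity).** *Consider a complete binary tree with $H\ge4$, let $k=m=1$, and give each level an arbitrary positive weight in Eq. (2). There are a distribution with $\mathbb E|\mathcal I_x|<2$ and a class forming a line segment such that:*

1. *some member agrees with $p^*$ except at one leaf, where its error is at most $2M^{-0.29}$;*
2. *some fixed point has regret $1/2$.*

*The segment may be taken in either probabilities or logits. For equal weights, the class can be chosen to contain $p^*$, and the bad scorer is also a fixed point under the beam weights.*

Thus no level-wise reweighting makes the original guarantee stable.

### 4.2 Bayes Optimality without a Capacity Assumption

Fix a training beam size $K\ge k$ and a current scorer $g$. Let $\mathcal S_0$ contain only the root, and let $\tilde{\mathcal S}_h$ be the children of $\mathcal S_{h-1}$. Define $\mathcal S_h$ as the union of $\mathcal B_h$ and the $K$ highest-scored nodes of $\tilde{\mathcal S}_h$, taking all of them if there are fewer. By induction, $\mathcal S_h\subset\tilde{\mathcal S}_h$. The *kept* and *pruned* nodes are
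$$\mathcal S=\bigcup_{h=1}^H\mathcal S_h,\qquad \mathcal P=\bigcup_{h=1}^H(\tilde{\mathcal S}_h\setminus\mathcal S_h).$$
Each leaf $j\notin\mathcal S$ has exactly one pruned node $n(j)$ on its path.

Let the link $\sigma$ be the rectifier $\max(v,0)$ or the logistic function. We use four quantities.

- The *masked score* is $q_n=\sigma(g_n)$ for $n\in\mathcal S$, and $q_n=0$ otherwise.
- The *pseudo target* is $t_n=\max_{n'\in\mathcal C(n)}q_{n'}$ at a kept internal node, and $t_j=y_j$ at a kept leaf.
- The *missed count* at $n\in\mathcal P$ is $c_n=\sum_{j\in\mathcal L(n)}y_j$.
- The *inversion* at $j\in\mathcal S_H$ is $d_j=q_j-q_{\nu(j)}\ge0$, where $\nu(j)$ minimizes $q$ on $\mathrm{Path}(j)$. Let $\mathcal D$ contain the $m$ kept leaves with the largest inversions.

Let $\ell(t,v)=\int_0^v(\sigma(z)-t)\,dz$ be the matching loss of Auer et al. (1995). Up to terms independent of $v$, it is half the squared loss on $v\ge0$ for the rectifier, and the cross entropy for the logistic link. Holding the quantities above fixed, the loss of a score vector $v$ is
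$$L_g(x,y;v)=\sum_{n\in\mathcal S}\ell(t_n,v_n)-\sum_{n\in\mathcal P}c_nv_n+\frac1H\sum_{j\in\mathcal D}d_j\,(v_j-v_{\nu(j)}).\tag{3}$$
The second term takes the place of training on unexplored subtrees. The third protects an ancestor on which many good leaves depend.

**Definition 1 (Fixed-Point Gap).** *Let $F_g(x,y)$ be the gradient of Eq. (3) at $v=g(x)$. For a class $\mathcal G$ and $g\in\mathcal G$, put*
$$\mathrm{gap}(g)=\sup_{u\in\mathcal G}\mathbb E\,\langle F_g(x,y),\,g(x)-u(x)\rangle\ \ge 0.\tag{4}$$
*We call $g$ a fixed point if $\mathrm{gap}(g)=0$.*

Eq. (3) is convex and differentiable in $v$. For convex $\mathcal G$, zero gap therefore means exactly that $g$ minimizes $u\mapsto\mathbb E L_g(x,y;u(x))$ over $\mathcal G$, as in Sec. 3.2.2. For other classes, it means that $g$ minimizes the linearization of this risk.

We measure the distance from a scorer $u$ to $p^*$ by
$$\alpha_u^2=\mathbb E\max_{n}(u_n-p_n^*)^2,\qquad A_u=\mathbb E\sum_{h=1}^H\ \max_{U\subset\mathcal N_h,\ |U|\le2bK}\ \sum_{n\in U}(u_n-p_n^*)^2 .$$
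Only the $2bK$ largest errors on each level count, so $A_u\le2bHK\alpha_u^2$. Our main result is the following.

**Proposition 2 (Regret for an Arbitrary Class).** *Use the rectifier and let $0\le\kappa\le K/(50H)$. For every distribution, every class $\mathcal G$, every $g\in\mathcal G$ and every nonnegative $u\in\mathcal G$,*
$$\mathrm{reg}_{p@m}(g)\le11\alpha_u+7\sqrt{\frac Hm\Big(\mathrm{gap}(g)+A_u+\frac{7H(s_\kappa+\kappa\alpha_u)^2}{K}\Big)}.\tag{5}$$
*If $K\ge M$, the last term under the root can be deleted.*

With $\kappa=0$, the pruning term is at most $7Hs^2/K$. Networks with sigmoid outputs are covered by treating the output probability as the score. On the probability segments of Proposition 1, every fixed point of the unpruned loss has regret $O(\sqrt H M^{-0.29})$, compared with $1/2$ for the bad OTM fixed point.

**Proposition 3 (Exact Optimality).** *Use the rectifier and suppose $p^*\in\mathcal G$.*

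1. *If $K\ge M$, a fixed point exists, and every fixed point is Bayes optimal under beam search.*
2. *If $\eta(x)$ almost surely has at most $K/(50H)$ nonzero entries, a fixed point exists. With beam size $k$, every fixed point is top-$m'$ Bayes optimal for all $m'\le k$.*

*Part 1 also holds for the logistic link, with the assumption $\operatorname{logit}p^*\in\mathcal G$ in place of $p^*\in\mathcal G$.*

Part 1 reaches the conclusion of Zhuo et al. with their capacity assumption reduced to a single function. Part 2 trains only nodes encountered by the search.

### 4.3 Learning Optimal Tree Models in Polylogarithmic Time

Let $g_\theta(x)_n=\langle\theta,\phi(x,n)\rangle$, where $\|\phi(x,n)\|\le1$, and let $\mathcal G_R=\{g_\theta:\|\theta\|\le R\}$. The dimension is arbitrary, and parameters may be shared across nodes and levels.

> **Algorithm 1. Learning with Limited Capacity**
>
> **Input:** instances $(x_i,y_i)_{i=1}^T$, sizes $m\le k\le K$, radius $R$.
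>
> 1. Set $\theta_1=0$ and $\gamma=1/(96HK)$.
> 2. For $i=1,\dots,T$, compute $\mathcal S$, $\mathcal P$ and $F=F_{g_{\theta_i}}(x_i,y_i)$. Let $\theta_{i+1}$ be the projection of $\theta_i-\gamma\sum_{n\in\mathcal S\cup\mathcal P}F_n\phi(x_i,n)$ onto the ball of radius $R$.
>
> **Output:** $\hat g=g_{\theta_I}$, with $I$ uniform on $\{1,\dots,T\}$.

An iteration scores at most $2bHK$ nodes. The missed counts take another $O(H|\mathcal I_x|)$ steps.

**Proposition 4 (Convergence of Algorithm 1).**

*(a) With the rectifier, every nonnegative $u\in\mathcal G_R$ satisfies*
$$\mathbb E\,\mathrm{reg}_{p@m}(\hat g)\le15\alpha_u+10\sqrt{\frac Hm\Big(A_u+\frac{8Hs^2}K+\frac{48HKR^2}T\Big)}.\tag{6}$$
*In particular, if $p^*\in\mathcal G_R$, $T\ge(kR/s)^2$ and $K=\lceil s\sqrt T/R\rceil$, then*
$$\mathbb E\,\mathrm{reg}_{p@m}(\hat g)\le102\,H\sqrt{sR/m}\;T^{-1/4}.\tag{7}$$

*(b) With the logistic link, suppose $R\ge1$ and $\operatorname{logit}p^*\in\mathcal G_R$. For every $0\le\kappa\le K/2$,*
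$$\mathbb E\,\mathrm{reg}_{p@m}(\hat g)\le3\sqrt{\frac Hm\Big(15Rs_\kappa+\frac{50HR^2\kappa^2+s^2}K+\frac{48HKR^2}T\Big)}.\tag{8}$$

Neither part assumes that a fixed point exists. By Eq. (7), regret $\varepsilon$ is reached with
$$T=O\Big(1+\frac{k^2R^2}{s^2}+\frac{H^4s^2R^2}{m^2\varepsilon^4}\Big),\qquad K=\lceil s\sqrt T/R\rceil .$$
Part (b) treats the logistic parameterization used by Zhuo et al. It gives running time polynomial in $H$ and the other parameters when $s_\kappa$ decays as a fixed power of $\kappa$.

The remaining question is how much these bounds can be improved.

**Proposition 5 (Lower Bounds).**

*(a) Suppose the root has two children with at least $m$ leaves each. Let $0<s\le m$, $R\ge1$ and $T\ge2R^2(m/s)^6$. There is a feature map such that every learner, with any retrieval procedure and any running time, has expected regret at least*
$$\tfrac1{10}\sqrt{sR/m}\;T^{-1/4}$$
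*on some distribution with $p^*\in\mathcal G_R$ and $\mathbb E|\mathcal I_x|^2\le s^2$.*

*(b) Let $k=m=2^l$, and let the tree be complete and binary with $H\ge2l+1$. For some distribution, a nonnegative scorer $u\neq p^*$ has regret at least $\max\{\frac13\sqrt{HA_u/m},\,H\alpha_u/4\}$. For another, such a scorer has regret $\alpha_u/2$ and $A_u=\alpha_u^2$.*

Part (a) matches Eq. (7) up to a factor $O(H)$. Since $u$ is a fixed point of the class $\{u\}$, part (b) shows that both approximation terms in Eq. (5) are necessary and have the right order.

## 5. Conclusions and Future Work

Bayes optimality under beam search can be learned with a class that only represents the optimal scorer, and the guarantee is stable when that representation is approximate. For linear scorers, stochastic gradient descent achieves it in time polylogarithmic in the number of targets.

Several questions remain. The upper and lower rates differ by a factor $H$, and by a further $\sqrt{s/m}$ when $s>m$. We do not know whether the wider training beam, or the tail term in Eq. (8), is necessary. Proposition 2 covers nonconvex classes, but we prove convergence only for linear ones. The constants are not optimized, and we have not evaluated the algorithm experimentally.

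## References

- Auer, P., Herbster, M., and Warmuth, M. Exponentially many local minima for single neurons. NIPS, 1995.
- Beygelzimer, A., Langford, J., and Ravikumar, P. Error-correcting tournaments. ALT, 2009.
- Bhandari, J., Russo, D., and Singal, R. A finite time analysis of temporal difference learning with linear function approximation. COLT, 2018.
- Chen, Z., et al. Across the beam, along the path: Learning to survive beam search in generative recommendation. arXiv:2612.49878, 2027.
- Collins, M. and Roark, B. Incremental parsing with the perceptron algorithm. ACL, 2004.
- Daumé III, H. and Marcu, D. Learning as search optimization. ICML, 2005.
- Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
- Ke, Y., Zhang, Z., and Wang, R. Frozen policy iteration. arXiv:2603.00716, 2026.
- Liu, Z., et al. Learning deep tree-based retriever for efficient recommendation: Theory and method. arXiv:2408.11345, 2024.
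- Mhammedi, Z., Rakhlin, A., and Okolo, N. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.
- Negrinho, R., Gormley, M., and Gordon, G. Learning beam search policies via imitation learning. NeurIPS, 2018.
- Prabhu, Y., Kusupati, A., Gupta, N., and Varma, M. Extreme regression for dynamic search advertising. WSDM, 2020.
- Sen, R., et al. Top-$k$ extreme contextual bandits with arm hierarchy. ICML, 2021.
- Tsitsiklis, J. and Van Roy, B. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.
- Tsybakov, A. *Introduction to Nonparametric Estimation.* Springer, 2009.
- Veness, J., Silver, D., Uther, W., and Blair, A. Bootstrapping from game tree search. NIPS, 2009.
- Watkins, C. and Dayan, P. Q-learning. Machine Learning, 1992.
- Wydmuch, M., et al. A no-regret generalization of hierarchical softmax to extreme multi-label classification. NeurIPS, 2018.
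- Zhang, J., Liu, Z., Lian, D., and Chen, E. Generalization error bounds for two-stage recommender systems with tree structure. NeurIPS, 2024.
- Zhu, H., et al. Learning tree-based deep model for recommender systems. KDD, 2018.
- Zhuo, J., Xu, Z., Dai, W., Zhu, H., Li, H., Xu, J., and Gai, K. Learning optimal tree models under beam search. ICML, 2020.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

# Supplementary Material

Sec. A analyzes the search and the update at a single observation. Sec. B proves Propositions 1–5.

## A. Analysis at a Single Observation

Fix $x$, a scorer $g$ and a nonnegative scorer $u$. Put $a=u-p^*$ and $\alpha=\max_n|a_n|$. The sets $\mathcal S,\mathcal P,\mathcal D$ and the quantities $q,d,\nu$ do not depend on $y$.

For $n\in\mathcal S$, let $\bar t_n=\mathbb E[t_n\mid x]$ and $r_n=q_n-\bar t_n$. For $n\in\mathcal P$, let $\mu_n=\sum_{j\in\mathcal L(n)}\eta_j\ge p_n^*$, and put $\mu=\sum_{\mathcal P}\mu_n$. Define
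$$X=\sum_{\mathcal S}r_n^2,\qquad W=\sum_{\mathcal P}\mu_nu_n,\qquad\Omega=\sum_{\mathcal D}d_j^2,\qquad\mathcal E=X+W+\Omega/H .$$

A leaf $j\notin\mathcal S$ satisfies $(\eta_j-\alpha)_+\le\min\{\eta_j,u_{n(j)}\}$. Hence $\sum_{j\notin\mathcal S}(\eta_j-\alpha)_+^2\le W$. By Cauchy–Schwarz, any set $J$ of at most $l$ leaves satisfies
$$\sum_{j\in J\setminus\mathcal S}\eta_j\le l\alpha+\sqrt{lW}.\tag{A.1}$$

### A.1 From Residuals to Regret

**Lemma 1.** *For either link, the regret at $x$ is at most $\alpha+\sqrt{6H\mathcal E/m}$.*

*Proof.* Since $\mathcal B_h\subset\mathcal S$ and $\sigma$ is nonnegative and nondecreasing,
$$q_n\ge q_{n'}\quad\text{for }n\in\mathcal B_h,\ n'\in\tilde{\mathcal B}_h\setminus\mathcal B_h.\tag{A.2}$$
Let $J$ be an optimal set of $m$ leaves. Put $\bar q_j=\min_{n\in\mathrm{Path}(j)}q_n$ and $\rho_h=(\sum_{\mathcal S_h}r_n^2)^{1/2}$, with $\rho_0=0$. Let $J_h$ contain the leaves of $J$ whose level-$h$ ancestor is outside $\mathcal B_h$. These sets increase with $h$. Call a node *free* if $\mathcal L(n)\cap J=\emptyset$.

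We construct sets $U_h\subset\mathcal B_h$, each consisting of $|J_h|$ free nodes, such that
$$\sum_{n\in U_h}q_n\ge\sum_{j\in J_h}\bar q_j-\sqrt m\sum_{h'<h}\rho_{h'}.\tag{A.3}$$
Start with $U_0=\emptyset$. Given $U_{h-1}$, place a token on a $q$-maximizing child of each of its nodes. These children are distinct and free. Their total value is at least $\sum_{U_{h-1}}q_n-\sqrt m\rho_{h-1}$. For each $j\in J_h\setminus J_{h-1}$, add a token on its level-$h$ ancestor. That node lies in $\tilde{\mathcal B}_h\setminus\mathcal B_h$ and has value at least $\bar q_j$.

If any token lies outside $\mathcal B_h$, then $|\mathcal B_h|=k\ge m$. At most $m-|J_h|$ beam nodes are not free, so at least $|J_h|$ are free. Move the outside tokens to distinct unoccupied free beam nodes. By Eq. (A.2), no value decreases. The occupied nodes form $U_h$, which proves Eq. (A.3).

The set $U_H\cup(J\setminus J_H)$ is an $m$-subset of $\mathcal B_H$, and $\hat J$ maximizes the sum of $q$ over such subsets. Since $\eta_j=q_j-r_j$ on $\hat J$,
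$$\sum_{j\in\hat J}\eta_j\ge\sum_{j\in J}\bar q_j-\sqrt m\sum_{h=1}^H\rho_h\ge\sum_{j\in J}\bar q_j-\sqrt{mHX}.$$

For $j\in J\cap\mathcal S$, we have $\eta_j-\bar q_j=d_j-r_j$. By the choice of $\mathcal D$, these terms sum to at most $\sqrt{m\Omega}+\sqrt{mX}$. For $j\in J\setminus\mathcal S$, we have $\bar q_j=0$, and Eq. (A.1) applies. The regret is therefore at most
$$\alpha+\frac{\sqrt W+2\sqrt{HX}+\sqrt\Omega}{\sqrt m}\le\alpha+\sqrt{\frac{(1+4H+H)\mathcal E}m}\le\alpha+\sqrt{\frac{6H\mathcal E}m}.\qquad\square$$

### A.2 Scores of Pruned Nodes

Let $\tau=\max_{n\in\mathcal P}\sigma(g_n)$, with $\tau=0$ if $\mathcal P$ is empty.

**Lemma 2.** *For either link, $0\le\kappa<K$ and $K'=K-\kappa$,*
$$\tau\le\sqrt{HX/K'}+s_\kappa(x)/K'.$$

*Proof.* Assume $\mathcal P\ne\emptyset$. The level of a maximizing pruned node has $K$ kept nodes with $q_n\ge\tau$. Choose $K'$ of them whose subtrees contain none of the $\kappa$ most probable leaves.

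From each chosen node $n$, follow $q$-maximizing children to a leaf $j$. The residuals of the kept nodes on this path telescope. Their sum is $q_n-\eta_j$ if $j\in\mathcal S$, and $q_n$ otherwise. The paths are disjoint and contain at most $HK'$ nodes. Summing and applying Cauchy–Schwarz gives $K'\tau\le s_\kappa(x)+\sqrt{HK'X}$. $\square$

### A.3 The Expected Update

For a score vector $v$, put $\delta(v)=\mathbb E[\langle F_g,g-v\rangle\mid x]$. By Eq. (3),
$$\delta(v)=\sum_{\mathcal S}r_n(g_n-v_n)+\sum_{\mathcal P}\mu_n(v_n-g_n)+\frac1H\sum_{\mathcal D}d_j\big[(g_j-g_{\nu(j)})-(v_j-v_{\nu(j)})\big].\tag{A.4}$$
Both links are nondecreasing and 1-Lipschitz, so
$$d_j(g_j-g_{\nu(j)})\ge d_j^2.\tag{A.5}$$

**Lemma 3.** *Use the rectifier. Let $0\le\kappa\le K/(50H)$ and $\zeta=s_\kappa(x)+\kappa\alpha$. Then*
$$\delta(u)\ge\frac{\mathcal E}8-\sum_{\mathcal S\cup\mathcal P}a_n^2-\frac{2m\alpha^2}H-\frac{7H\zeta^2}K .$$
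*The last term can be deleted if $\mathcal P=\emptyset$.*

*Proof.* We bound the three sums in Eq. (A.4).

*Kept nodes.* Put $e=q-p^*$ and $Z=\sum_{\mathcal P}(p_n^*)^2=\sum_{\mathcal P}e_n^2$. At a kept leaf, $e_n=r_n$. At a kept internal node,
$$(e_n-r_n)^2=\Big(\max_{n'\in\mathcal C(n)}q_{n'}-\max_{n'\in\mathcal C(n)}p^*_{n'}\Big)^2\le\sum_{n'\in\mathcal C(n)}e_{n'}^2 .$$
Children of kept nodes lie in $\mathcal S\cup\mathcal P$, and each has only one parent. Thus $\sum_{\mathcal S}(e_n-r_n)^2\le\sum_{\mathcal S}e_n^2+Z$. Expanding the square gives $\sum_{\mathcal S}r_ne_n\ge(X-Z)/2$.

For $n\in\mathcal S$, either $g_n=q_n$, or $g_n<0=q_n$ and $r_n\le0$. In both cases $r_n(g_n-u_n)\ge r_n(e_n-a_n)$. Using $r_na_n\le r_n^2/4+a_n^2$, we obtain
$$\sum_{\mathcal S}r_n(g_n-u_n)\ge\frac X4-\frac Z2-\sum_{\mathcal S}a_n^2.\tag{A.6}$$

*Pruned nodes.* Since $u_n\ge0$ and $\mu_n\ge p_n^*$,
$$\tfrac34\mu_nu_n\ge\tfrac34p_n^*(p_n^*+a_n)\ge\tfrac12(p_n^*)^2-\tfrac9{16}a_n^2 .$$
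Also $g_n\le\tau$ on $\mathcal P$. Hence
$$\sum_{\mathcal P}\mu_n(u_n-g_n)\ge\frac W4+\frac Z2-\sum_{\mathcal P}a_n^2-\tau\mu.\tag{A.7}$$

Let $\bar\mu=\zeta+\sqrt{\kappa W}$, so that $s_\kappa(x)\le\bar\mu$. Applying Eq. (A.1) to the $\kappa$ most probable leaves gives $\mu\le\bar\mu$. By Lemma 2,
$$\tau\mu\le\bar\mu\sqrt{\frac{HX}{K'}}+\frac{\bar\mu^2}{K'}\le\frac X8+\frac{3H\bar\mu^2}{K'}\le\frac X8+\frac{6H(\zeta^2+\kappa W)}{K'}.$$
Here $K'\ge49K/50$ and $6H\kappa/K'\le6/49<1/8$. Therefore
$$\tau\mu\le\frac{X+W}8+\frac{7H\zeta^2}K.\tag{A.8}$$
If $\mathcal P=\emptyset$, then $\tau\mu=0$ instead.

*Inversions.* Since $p_j^*\le p^*_{\nu(j)}$, we have $u_j-u_{\nu(j)}\le2\alpha$. By Eq. (A.5), the third term of Eq. (A.4) is at least
$$\frac1H\sum_{\mathcal D}(d_j^2-2\alpha d_j)\ge\frac\Omega{2H}-\frac{2m\alpha^2}H.\tag{A.9}$$

Add Eqs. (A.6), (A.7) and (A.9). The terms in $Z$ cancel, and Eq. (A.8) finishes the proof. $\square$

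**Lemma 4.** *Use the logistic link and define $\mathcal E$ with $u=p^*$. Let $g^*=\operatorname{logit}p^*$, and suppose $|g_n|,|g_n^*|\le R$ for all $n$, where $R\ge1$. For $0\le\kappa\le K/2$,*
$$\delta(g^*)\ge\mathcal E-15Rs_\kappa(x)-50HR^2\kappa^2/K .$$
*If $\mathcal P=\emptyset$, then $\delta(g^*)\ge\mathcal E$.*

*Proof.* Write $\mathrm{KL}$ for the divergence between Bernoulli distributions. Direct expansion gives, for $n\in\mathcal S$,
$$r_n(g_n-g_n^*)=\mathrm{KL}(\bar t_n\|q_n)+\mathrm{KL}(q_n\|p_n^*)-\mathrm{KL}(\bar t_n\|p_n^*).$$
The last divergence vanishes at a leaf. At an internal node, choose a child $n'$ maximizing $q$ if $\bar t_n\ge p_n^*$, and one maximizing $p^*$ otherwise. Then either $p^*_{n'}\le p_n^*\le\bar t_n=q_{n'}$ or $q_{n'}\le\bar t_n<p_n^*=p^*_{n'}$. In both cases $\mathrm{KL}(\bar t_n\|p_n^*)\le\mathrm{KL}(q_{n'}\|p^*_{n'})$.

Distinct nodes choose distinct children. Summing and using Pinsker's inequality therefore gives
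$$\sum_{\mathcal S}r_n(g_n-g_n^*)\ge2X-\sum_{\mathcal P}\mathrm{KL}(0\|p_n^*)=2X+\sum_{\mathcal P}\log(1-p_n^*).$$

The inequality $(1-p)\log(1-p)\ge-p$, together with $\mu_n\ge p_n^*$, yields $\log(1-p_n^*)\ge-\mu_n(1-\log(1-p_n^*))$. For $n\in\mathcal P$, it follows that
$$\log(1-p_n^*)+\mu_n(g_n^*-g_n)\ge\mu_n(\log p_n^*-1-g_n)\ge\mu_n+\sum_{j\in\mathcal L(n)}\chi_j,$$
where $\chi_j=\eta_j(\log\eta_j-2-g_{n(j)})$.

By Eq. (A.5) and $g_j^*\le g^*_{\nu(j)}$, the inversion term is at least $\Omega/H$. Since $W\le\mu$,
$$\delta(g^*)\ge\mathcal E+X+\sum_{j\notin\mathcal S}\chi_j .$$
This settles the case $\mathcal P=\emptyset$.

We bound $\chi_j$ in two ways. First, $\eta_j\ge e^{-R-1}$ gives $\chi_j\ge-(2R+3)\eta_j\ge-5R\eta_j$. Second, $\chi_j\ge-10R\tau$. If $g_{n(j)}>0$, this follows from the first bound and $\tau>1/2$. Otherwise, minimizing over $\eta_j>0$ gives $\chi_j\ge-e^{1+g_{n(j)}}\ge-2e\tau$.

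Use the second bound for the $\kappa$ most probable leaves and the first for the rest. Since $K'\ge K/2\ge\kappa$, Lemma 2 gives
$$-\sum_{j\notin\mathcal S}\chi_j\le5Rs_\kappa(x)+10R\kappa\tau\le15Rs_\kappa(x)+X+\frac{50HR^2\kappa^2}K.\qquad\square$$

## B. Detailed Derivations

### B.1 Proof of Proposition 1

Use a single observation and independent labels. Let $w_h$ be the weight of level $h$, and put $V_h=\sum_{h'\le h}w_{h'}$, with $V_0=0$.

Choose siblings $n_+,n_-$ at some level $h$. Give one leaf in $\mathcal L(n_+)$ probability $3/4$, one leaf in $\mathcal L(n_-)$ probability $1/4$, and all other leaves probability $1/(8M)$. Let $u=p^*$. Let $f$ equal $1/2$ at $n_+$, $n_-$ and their non-root ancestors, and equal $p^*$ elsewhere.

For now, resolve the tie in favor of $n_-$. Then $f$ has regret $1/2$. The mean pseudo target $\bar z_n=\mathbb E\hat z_n(f)$ is $3/4$ at $n_+$, and it is $1/4$ at $n_-$ and at the ancestors.

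Take the class to be the segment from $u$ to $f$. With pseudo targets fixed, the expected loss is convex along this segment. Its derivative at $f$, in the direction away from $u$, is
$$\sum_{n:f_n\ne u_n}w_n\big(\tfrac12-\bar z_n\big)\,\psi\big(\tfrac12-u_n\big).\tag{B.1}$$
Here $\psi(z)=4z$ for a segment in probabilities, and $\psi(z)=\log\frac{1+2z}{1-2z}$ for one in logits. Both functions are odd and satisfy $\psi(z)\ge4z$ on $[0,1/2)$ and $\psi(1/4)\le\log3$.

If Eq. (B.1) is negative, $f$ is a fixed point. By continuity, the derivative stays negative when $f_{n_-}$ is raised slightly, which removes the tie. In our construction, Eq. (B.1) equals $\frac14\psi(\frac14)(2w_h-V_{h-1})$.

*Case 1: $2w_h<V_{h-1}$ for some $h$.* The construction works with $u=p^*$. For equal weights, take $h=4$. All nodes where $f\ne u$ are candidates of the greedy search, so the same calculation applies to the beam weights.

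*Case 2: $2w_h\ge V_{h-1}$ for all $h$.* Then $V_h\ge\frac32V_{h-1}$, so $w_H\ge\frac12(\frac32)^{H-2}w_1$. Use the construction with $h=1$, and put $\xi=(2/3)^{H/2}<1/2$. At the sibling $j$ of the best leaf, reset
$$\eta_j=\tfrac12-\xi,\qquad f_j=\tfrac12,\qquad u_j=\tfrac12+\xi .$$
No other value of $p^*$ or $\bar z$ changes. Eq. (B.1) is now at most
$$\tfrac12w_1\log3-4\xi^2w_H\le\big(\tfrac12\log3-\tfrac89\big)w_1<0 .$$
The only error of $u$ is $2\xi\le2M^{-0.29}$. $\square$

### B.2 Proof of Proposition 2

Each level contains at most $2bK$ nodes of $\mathcal S\cup\mathcal P$, so $\mathbb E\sum_{\mathcal S\cup\mathcal P}a_n^2\le A_u$. Minkowski's inequality gives $\mathbb E\zeta^2\le(s_\kappa+\kappa\alpha_u)^2$. Since $\mathbb E\delta(u)\le\mathrm{gap}(g)$, Lemma 3 implies
$$\mathbb E\mathcal E\le8\Big(\mathrm{gap}(g)+A_u+\frac{2m\alpha_u^2}H+\frac{7H(s_\kappa+\kappa\alpha_u)^2}K\Big).$$
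Lemma 1 and Jensen's inequality give $\mathrm{reg}_{p@m}(g)\le\alpha_u+\sqrt{6H\,\mathbb E\mathcal E/m}$. Eq. (5) follows from $1+\sqrt{96}<11$ and $\sqrt{48}<7$. If $K\ge M$, no node is pruned, so the last term is absent. $\square$

### B.3 Proof of Proposition 3

*Existence.* Take $g=p^*$, or $g=\operatorname{logit}p^*$ for the logistic link. Under either hypothesis, at most $K$ nodes per level have $p_n^*>0$. By induction from the root, all of them are kept. Thus $q=p^*$, and all $r_n$, $\mu_n$ and $d_j$ vanish. Hence $\mathbb E[F_g\mid x]=0$, and the gap is zero.

*Optimality.* Let $g$ be a fixed point and take $u=p^*$. In part 1, $\mathcal P$ is empty. In part 2, $\kappa=\lfloor K/(50H)\rfloor$ gives $\zeta=0$. Lemma 3, or Lemma 4 for the logistic link, shows that $\mathcal E=0$ almost surely.

From $W=0$, every leaf outside $\mathcal S$ has $\eta_j=0$. From $X=0$, induction from the leaves gives $q=p^*$, so all inversions vanish. Lemma 1 then gives zero regret for every $m'\le k$. If $K\ge M$, the vector $q$ does not depend on $k$, so this holds for every beam size. $\square$

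### B.4 Proof of Proposition 4

Since $|\mathcal S|\le2HK$ and $m\le K$, for either link we have
$$\begin{aligned}\|F_g\|_1&\le\sum_{\mathcal S}|r_n|+\sum_{\mathcal S_H}|y_j-\eta_j|+\sum_{\mathcal P}c_n+\frac2H\sum_{\mathcal D}d_j\\&\le\sqrt{2HKX}+\frac2H\sqrt{m\Omega}+|\mathcal I_x|+s_0(x)\\&\le\sqrt{6HK\mathcal E}+|\mathcal I_x|+s_0(x).\end{aligned}$$
Let $G_i=\sum_nF_n\phi(x_i,n)$, and let $\mathcal E_i,\delta_i$ refer to $(g_{\theta_i},x_i)$. As $\|\phi\|\le1$,
$$\mathbb E\|G_i\|^2\le12HK\,\mathbb E\mathcal E_i+8s^2 .$$

We apply the projected gradient argument of Zinkevich (2003). For $\|\theta\|\le R$,
$$\|\theta_{i+1}-\theta\|^2\le\|\theta_i-\theta\|^2-2\gamma\langle G_i,\theta_i-\theta\rangle+\gamma^2\|G_i\|^2 .$$
The instance $(x_i,y_i)$ is independent of $\theta_i$, so $\mathbb E\langle G_i,\theta_i-\theta\rangle=\mathbb E\delta_i(g_\theta)$. Put $\bar{\mathcal E}=\frac1T\sum_i\mathbb E\mathcal E_i$, which is finite because the scores are bounded. Summing over $i$ and substituting $\gamma$ gives
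$$\frac1T\sum_{i=1}^T\mathbb E\delta_i(g_\theta)\le\frac{48HKR^2}T+\frac{\bar{\mathcal E}}{16}+\frac{s^2}{24HK}.\tag{B.2}$$
Lemma 1 and Jensen's inequality give
$$\mathbb E\,\mathrm{reg}_{p@m}(\hat g)\le\alpha_u+\sqrt{6H\bar{\mathcal E}/m}.\tag{B.3}$$

*(a)* Take $g_\theta=u$. Lemma 3 with $\kappa=0$ and Eq. (B.2) imply
$$\frac{\bar{\mathcal E}}{16}\le A_u+\frac{2m\alpha_u^2}H+\frac{8Hs^2}K+\frac{48HKR^2}T .$$
Eq. (6) follows from Eq. (B.3), since $1+\sqrt{192}<15$ and $\sqrt{96}<10$.

For Eq. (7), take $u=p^*$. We have $k\le s\sqrt T/R\le K\le2s\sqrt T/R$. The bracket in Eq. (6) is thus at most $104HsR/\sqrt T$, and $10\sqrt{104}<102$.

*(b)* Take $g_\theta=\operatorname{logit}p^*$ and $u=p^*$, so that $\alpha_u=0$. Lemma 4 and Eq. (B.2) bound $\frac{15}{16}\bar{\mathcal E}$ by the bracket in Eq. (8). Eq. (B.3) finishes the proof. $\square$

### B.5 Proof of Proposition 5

*(a)* We use Assouad's method (see Tsybakov, 2009). Put
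$$p_0=\frac{s^2}{2m^2},\qquad N=\big\lceil R\sqrt{T/p_0}\,\big\rceil,\qquad\xi^2=\frac{Np_0}{16T}.$$
Then $p_0\le1/2$ and $N\le2R\sqrt{T/p_0}$. The condition on $T$ gives $\xi\le p_0/2$.

Let $x$ be uniform on $\{1,\dots,N\}$. Choose sets $J_+,J_-$ of $m$ leaves below different children of the root. For $\omega\in\{\pm1\}^N$, let $\mathcal I_x=J_\pm$ with probability $p_0\pm\omega_x\xi$, and let $\mathcal I_x$ be empty otherwise. Then $\mathbb E|\mathcal I_x|^2=s^2$.

Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_N$. Set $\phi(x,n)=(\mathbf e_0\pm\mathbf e_x)/\sqrt2$ if $\mathcal L(n)$ meets $J_\pm$, and $\phi(x,n)=0$ otherwise. Then $p^*=g_\theta$ for $\theta=\sqrt2\,(p_0\mathbf e_0+\xi\sum_x\omega_x\mathbf e_x)$, and
$$\|\theta\|^2=2p_0^2+2N\xi^2\le\tfrac12+\tfrac12R^2\le R^2 .$$

The KL divergence between the training samples for two sign vectors differing only at $x$ is
$$\frac TN\,2\xi\log\frac{p_0+\xi}{p_0-\xi}\le\frac{8T\xi^2}{Np_0}=\frac12 .$$
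By Pinsker's inequality, their total variation distance is at most $1/2$. For any retrieved set, the two regrets at $x$ are nonnegative and sum to at least $2\xi$. The two expected regrets therefore sum to at least $\xi$. Averaging over $x$ and $\omega$ shows that some $\omega$ has expected regret at least
$$\frac\xi2\ge\frac{\sqrt{sR/m}}{8\cdot2^{1/4}\,T^{1/4}}\ge\frac{\sqrt{sR/m}}{10\,T^{1/4}} .$$

*(b)* Use a single observation and a small $\xi>0$. Leaves not mentioned have probability zero. The search keeps all $m$ nodes at level $l$.

For the first example, put $H'=H-l\ge H/2$. Fix a downward path of $H'$ steps from each level-$l$ node. In the subtree branching off at step $i$, give one leaf probability $(H'-i+1)\xi$. Let $u=p^*+2\xi$ on the $mH'$ path nodes below level $l$, and $u=p^*$ elsewhere.

At step $i$, each path node has score $(H'-i+2)\xi$, which exceeds the score of every branching node. The beam follows the paths and retrieves only leaves of probability zero. The regret is $H'\xi$, whereas $A_u=4mH'\xi^2$ and $\alpha_u=2\xi$. Both claimed inequalities follow from $H'\ge H/2$.

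For the second example, consider the $2m$ nodes at level $l+1$, each of which has at least $m$ leaves. Give one of them $m$ leaves of probability $2\xi$. Give $m$ others one leaf each of probability $\xi$. Let $u=0$ at the first node and $u=p^*$ elsewhere. That node is pruned, so the regret is $\xi$, while $\alpha_u=2\xi$ and $A_u=\alpha_u^2$. $\square$
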